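# DECENTRALIZED DYNAMIC SMOOTHING ON COMPACT SUBMANIFOLDS: A SHORT PROOF BY AGENTWISE DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the convergence theorem for DSPGT, a decentralized smoothing method with partial gradient tracking on compact submanifolds. Its existing proof expands the motion of the projected network mean and controls the regularizer through a Jensen gap. We show that both steps can be dropped. Each agent takes an inexact projected gradient step on the global smoothed objective, and one contracting scalar bounds the errors in all these steps. Three short lemmas and one telescoping sum give the full theorem for every schedule exponent $p\in(0,1)$, and hence the $\mathcal O(\varepsilon^{-3})$ complexity. The step-size threshold is explicit, and the smoothed rates hold without convexity of the regularizer. The same estimates sharpen the squared consensus error from $\mathcal O(K^{-2p})$ to $\mathcal O(K^{-4p})$.

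## 1 INTRODUCTION

Consider $n$ agents that communicate over a graph and jointly solve

$$\min_{x_i\in\mathcal M,\ x_1=\dots=x_n}\ \frac1n\sum_{i=1}^n\big(f_i(x_i)+h(x_i)\big).\tag{1.1}$$

Here $\mathcal M\subset\mathbb R^{d\times r}$ is a compact embedded submanifold. The smooth loss $f_i$ is private to agent $i$, and all agents know the nonsmooth regularizer $h$.

Anonymous (2027), called *the source paper* below, introduced DSPGT for this problem. Its main result, Theorem 4.1, concerns step sizes $\alpha_k$ and smoothing parameters $\mu_k$ of order $k^{-p}$. After $K$ rounds, the expected squared smoothed gradient is $\mathcal O(K^{p-1})$ and the squared consensus error is $\mathcal O(K^{-2p})$.

That proof faces two difficulties. Projected mixing does not preserve the network mean, so the motion of the mean has to be expanded with second-order remainders. In addition, the smoothness constant grows like $1/\mu_k$, which the proof offsets by a quantitative Jensen inequality. Does the theorem require either construction?

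It does not. We regard mixing as an error in each agent's own gradient step, so the motion of the mean is never needed. The growing smoothness constant then appears only when multiplied by $\alpha_k$, and this product is small by hypothesis. The paper provides:

- A self-contained proof of the theorem, including its explicit pointwise consensus bound. We quote only three textbook inequalities for compact submanifolds.
- An explicit value $c_0=(1-\rho)^2/200$ for the first unspecified step-size constant in the theorem, where $\rho$ is the consensus contraction factor. The second constant, $c_1$, is not needed.
- Weaker hypotheses and a sharper consensus rate, obtained from the same argument.

## 2 RELATED WORK AND PROOF CONTEXT

**Projected consensus and dynamic smoothing.** Deng & Hu (2025a;b) analyze projected gradient tracking through the projected mean. Böhm & Wright (2021) and Beck & Rosset (2023) obtain the centralized $\mathcal O(\varepsilon^{-3})$ order by telescoping over decreasing smoothing levels. The source paper combines these approaches, and we know of no other proof of its theorem. We retain the smoothness bounds of Deng & Hu (2025a). Lemma B.1 follows the tube-invariance and tracker arguments of Deng & Hu (2025b) and the source paper, with one change of comparison point. Proposition 4.2 and its proof are due to the source paper.

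**Descent at the local iterates.** Summing the global objective over the local iterates is a known device from analyses of the Euclidean method SONATA (Sun et al., 2019; Chen et al., 2024). The closest manifold argument is that of Sahinoglu et al. (2026), who treat smooth geodesically convex objectives with intrinsic consensus and a separate small consensus step. Our potential has the same general form as theirs, and (B.3) is the ambient counterpart of their Proposition 3.1. DSPGT has a unit mixing step, a nonconvex objective, and unbounded smoothness constants, so their results do not apply to it.

**Standard Euclidean ingredients.** In Euclidean gradient tracking, consensus is disturbed only by the disagreement among the search directions (Qu & Li, 2017; Pu & Nedić, 2018). Inequality (B.2) carries this fact through the projection. The polarization step in Lemma A.1 is standard for inexact gradients; see, for example, Li et al. (2021).

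## 3 DSPGT AS INEXACT PROJECTED GRADIENT DESCENT

### 3.1 GEOMETRY, NETWORK, AND STATIONARITY

Let $\mathcal M$ be a compact $C^2$ embedded submanifold. Write $P_x$ for the orthogonal projector onto $T_x\mathcal M$, and set $\operatorname{grad}\varphi(x)=P_x\nabla\varphi(x)$. There is $R>0$ such that the nearest-point projection $\mathcal P_{\mathcal M}$ is single valued at distance less than $R$ from $\mathcal M$. For any such $R$ and some $L_{\mathcal P}>0$,

$$\|\mathcal P_{\mathcal M}(y)-\mathcal P_{\mathcal M}(z)\|\le\tfrac{R}{R-\tau}\|y-z\|\quad\text{if }\operatorname{dist}(y,\mathcal M),\operatorname{dist}(z,\mathcal M)\le\tau<R,\tag{3.1}$$

$$\langle u,y-x\rangle\le\tfrac{\|u\|}{2R}\|y-x\|^2\quad\text{if }x,y\in\mathcal M,\ P_xu=0,\tag{3.2}$$

$$\|P_x-P_y\|_{\rm op}\le L_{\mathcal P}\|x-y\|\quad\text{if }x,y\in\mathcal M.\tag{3.3}$$

The first two are classical (Federer, 1959, Theorem 4.8; Clarke et al., 1995). The third holds because $x\mapsto P_x$ is $C^1$ on a compact submanifold.

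**Assumption 3.1.**

1. The mixing matrix $W$ is symmetric, nonnegative, and doubly stochastic, with $\sigma_2:=\|W-n^{-1}\mathbf 1\mathbf 1^\top\|_2<1$.
2. Each $\nabla f_i$ is $L_f$-Lipschitz on $\operatorname{conv}(\mathcal M)$ and has norm at most $L_G$ on $\mathcal M$.
3. The $C^1$ smoothings $h_\mu$ satisfy, for all $\mu,\nu>0$,
$$|h_\mu-h|\le c_h\mu,\quad |h_\mu-h_\nu|\le c_h|\mu-\nu|,\quad \|\nabla h_\mu\|\le G_h,\quad \operatorname{Lip}(\nabla h_\mu)\le\kappa_h/\mu.$$

These conditions are a subset of Assumptions C.1, D.1, and D.2 of the source paper. Put $\bar f=n^{-1}\sum_if_i$, $F=\bar f+h$, and $F_\mu=\bar f+h_\mu$.

Bold letters denote stacks $\mathbf u=\operatorname{col}(u_1,\dots,u_n)$, on which $W$ acts blockwise. Let $\hat u=n^{-1}\sum_iu_i$ and $\mathbf u^\perp=\mathbf u-\mathbf 1\otimes\hat u$. For every $c\in\mathbb R^{d\times r}$,

$$\|\mathbf u-\mathbf 1\otimes c\|^2=\|\mathbf u^\perp\|^2+n\|\hat u-c\|^2,\qquad\|(W\mathbf u)^\perp\|\le\sigma_2\|\mathbf u^\perp\|.\tag{3.4}$$

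For $\mathbf x\in\mathcal M^n$, write $\bar x=\mathcal P_{\mathcal M}(\hat x)$ and $\bar{\mathbf x}=\mathbf 1\otimes\bar x$. By (3.4), $\bar x$ minimizes $\|\mathbf x-\mathbf 1\otimes c\|$ over $c\in\mathcal M$.

**Definition 3.2** (Generalized stationarity, from the source paper)**.** *Call a random point $x\in\mathcal M$ generalized $\varepsilon$-stationary if some random pair $(y,z)$ satisfies $\mathbb E\|P_x(\nabla\bar f(x)+z)\|\le\varepsilon$ and, almost surely, $z\in\partial h(y)$ and $\|x-y\|\le\varepsilon$. Call $\mathbf x$ distributed generalized $\varepsilon$-stationary if $\bar x$ has this property and $\max_i\|x_i-\bar x\|\le\varepsilon$ almost surely.*

### 3.2 THE ALGORITHM

All agents start at one point $x_0\in\mathcal M$, with $s_{i,0}=\operatorname{grad}f_i(x_0)$. DSPGT iterates

$$\begin{aligned}
v_{i,k}&=P_{x_{i,k}}s_{i,k}+\operatorname{grad}h_{\mu_k}(x_{i,k}),\\
x_{i,k+1}&=\mathcal P_{\mathcal M}\Big(\sum\nolimits_jW_{ij}x_{j,k}-\alpha_kv_{i,k}\Big),\\
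s_{i,k+1}&=\sum\nolimits_jW_{ij}s_{j,k}+\operatorname{grad}f_i(x_{i,k+1})-\operatorname{grad}f_i(x_{i,k}).
\end{aligned}\tag{3.5}$$

Given a budget $K\ge2$, it returns $\mathbf x_{R_K}$, where $R_K$ is uniform on $\mathcal I_K=\{m_K,\dots,K-1\}$ and $m_K=\lceil K/2\rceil$.

### 3.3 MIXING AS A GRADIENT ERROR

Define

$$\mathbf w_k=\mathbf v_k+\alpha_k^{-1}(I-W)\mathbf x_k,\qquad g_{i,k}=\operatorname{grad}F_{\mu_k}(x_{i,k}).$$

The primal update is then exactly

$$x_{i,k+1}=\mathcal P_{\mathcal M}(x_{i,k}-\alpha_kw_{i,k}),\tag{3.6}$$

which is a centralized smoothing step with $w_{i,k}$ in place of $g_{i,k}$. The mixing term has the size of the consensus error divided by $\alpha_k$. We therefore measure consensus on that scale.

## 4 CONVERGENCE GUARANTEE

We keep the constants of the source paper. Fix $0<\delta<\min\{R/4,\ R(1-\sigma_2)/2\}$ and set

$$\ell_\delta=\frac R{R-2\delta}\in(1,2),\qquad\rho=\ell_\delta\sigma_2<1,\qquad\gamma=1-\rho,\qquad D_{c,p}=\ell_\delta^2\Big(\sum_{j\ge0}\rho^j(j+1)^p\Big)^2,$$

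$$L=\max\Big\{L_G,\ L_f+\frac{L_G}{2\delta},\ L_f+L_GL_{\mathcal P}\Big\},\qquad B_s=\frac{3L}{1-\sigma_2}+G_h,$$

$$L_\mu=L+G_hL_{\mathcal P}+\frac{\kappa_h}\mu+\frac{L_G+G_h}{2\delta}.$$

**Theorem 4.1** (Rates for polynomial schedules)**.** *Let Assumption 3.1 hold. Take $p\in(0,1)$, $\mu_0>0$, $\mu_k=\mu_0(k+1)^{-p}$, and $\alpha_k=\alpha_0(k+1)^{-p}$, with*

$$0<\alpha_0\le\min\Big\{\frac{\gamma^2}{200L_{\mu_0}},\ \frac{\gamma\delta}{\ell_\delta\sqrt nB_s}\Big\}.\tag{4.1}$$

*Then all iterates and projected means are uniquely defined. There is $C$, independent of $K$, $\alpha_0$, and $\mu_0$, such that for every $K\ge2$,*

$$\mathbb E\|\operatorname{grad}F_{\mu_{R_K}}(\bar x_{R_K})\|^2\le S_K:=\frac{C(1+c_h\mu_0)}{\alpha_0}K^{p-1},\tag{4.2}$$

$$\max_i\|x_{i,k}-\bar x_k\|\le\|\mathbf x_k-\bar{\mathbf x}_k\|\le d_K:=\sqrt{nD_{c,p}}\,B_s\alpha_{m_K-1}\qquad(k\in\mathcal I_K).\tag{4.3}$$

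*In particular, $\mathbb E[n^{-1}\|\mathbf x_{R_K}-\bar{\mathbf x}_{R_K}\|^2]=\mathcal O(K^{-2p})$ and $\mu_{R_K}=\mathcal O(K^{-p})$. Some deterministic $k_K\in\mathcal I_K$ satisfies (4.2) in place of $R_K$.*

Condition (4.3) of the source paper, with $c_0=\gamma^2/200$ and any $c_1>0$, implies our condition (4.1). Its theorem is therefore contained in this one. The complexity bound follows as it does there.

**Proposition 4.2** (Complexity for the nonsmooth problem)**.** *In Theorem 4.1, let $h_\mu$ be the Moreau envelope of a convex Lipschitz function $h$. Put $\eta_K=\max\{\sqrt{S_K},G_h\mu_{m_K},d_K\}$ and $C_{\rm loc}=L_f+L_{\mathcal P}(L_G+G_h)$. Then $\mathbf x_{R_K}$ is distributed generalized $\eta_K$-stationary, and each $x_{i,R_K}$ is generalized $\max\{1+C_{\rm loc},2\}\eta_K$-stationary. For $p=1/3$, tolerance $\varepsilon$ is reached in $\mathcal O(\varepsilon^{-3})$ rounds.*

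*Proof.* Suppress the index $R_K$. Let $y=\operatorname{prox}_{\mu h}(\bar x)$ and $z=(\bar x-y)/\mu=\nabla h_\mu(\bar x)\in\partial h(y)$. Then $\|\bar x-y\|\le G_h\mu_{m_K}$, and $P_{\bar x}(\nabla\bar f(\bar x)+z)=\operatorname{grad}F_\mu(\bar x)$ has expected norm at most $\sqrt{S_K}$. Replacing $\bar x$ by $x_i$, with $y,z$ fixed, increases these two bounds by at most $d_K$ and $C_{\rm loc}d_K$, respectively. For $p=1/3$ we have $\eta_K=\mathcal O(K^{-1/3})$. □

**Proof outline.** Lemma A.1 gives descent for a projected step in an arbitrary direction, and so applies to (3.6). Lemma B.1 gives the consensus and tracking recursions. Lemma B.2 adds them into a contraction for one scalar $\mathcal E_k$ that bounds $\|\mathbf w_k-\mathbf g_k\|$. Appendix C adds a multiple of $\alpha_k\mathcal E_k^2$ to $\sum_iF_{\mu_k}(x_{i,k})$ and telescopes.

**Source of the simplification.** In the source paper, the consensus recursion is driven by $\alpha_k\|\mathbf v_k\|$. Ours is driven by $\alpha_k\|\mathbf v_k^\perp\|$. The first bound allows the mixing term in $\mathbf w_k$ to be as large as the gradient, whereas the second makes it a small error. As a result, the following parts of the source proof are not needed:

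- the projection expansion and the comparison of the two means (its Lemmas D.6 and D.7);
- the cancellation of consensus gradients and the expansion of the mean's motion (its Lemmas E.2 and E.6);
- the Jensen gap and the separate descent estimates for the losses and the regularizer (its Lemma E.7);
- the convolution estimates for the cumulative network errors (its (E.27)–(E.30)).

## 5 CONCLUSION AND SCOPE

The DSPGT rates follow from inexact gradient descent at each agent and one scalar contraction. Theorem 4.1 uses neither convexity of $h_\mu$, a positive diagonal of $W$, nor $C^3$ regularity of $\mathcal M$. Convexity enters only in Proposition 4.2. As in the source paper, the network is static, the agents share an initial point, and projections are exact. The sharper consensus rate in Remark C.1 leaves the order $\varepsilon^{-3}$ unchanged, because the smoothing bias is still $\mathcal O(K^{-p})$.

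## A AUXILIARY DESCENT ESTIMATE

The hypotheses of Theorem 4.1 are in force throughout the appendices. Since $\alpha_k$ decreases and $\alpha_k/\mu_k$ is constant,

$$\alpha_kL\le\alpha_kL_{\mu_k}\le\alpha_0L_{\mu_0}\le\gamma^2/200.\tag{A.1}$$

By (3.3) and Assumption 3.1, $\operatorname{grad}f_i$ is $L$-Lipschitz and bounded by $L$ on $\mathcal M$. Likewise, $\operatorname{grad}F_\mu$ is $L_\mu$-Lipschitz and bounded by $L_G+G_h$.

**Lemma A.1** (Inexact projected step)**.** *Let $x\in\mathcal M$, $g=\operatorname{grad}F_\mu(x)$, and $0<\alpha\le1/(16L_\mu)$. For any $w\in\mathbb R^{d\times r}$, let $x^+$ be a point of $\mathcal M$ nearest to $x-\alpha w$. Then $\|x^+-x\|\le2\alpha\|w\|$ and*

$$F_\mu(x^+)\le F_\mu(x)-\frac\alpha2\|g\|^2-\frac\alpha4\|w\|^2+\frac\alpha2\|w-g\|^2.\tag{A.2}$$

*Proof.* Write $x^+-x=-\alpha w+u$. Minimality of $x^+$ gives $\|u\|\le\alpha\|w\|$ and $P_{x^+}u=0$. Hence $\|x^+-x\|\le2\alpha\|w\|$. By (3.3) and $L_{\mathcal P}\|g\|\le L_\mu$,

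$$\langle g,u\rangle=\langle g,(P_x-P_{x^+})u\rangle\le2L_\mu\alpha^2\|w\|^2.$$

Apply the Euclidean descent lemma, and bound the normal part of $\nabla F_\mu(x)$ by (3.2). Since $L_f+\kappa_h/\mu+(L_G+G_h)/R\le L_\mu$,

$$F_\mu(x^+)-F_\mu(x)\le\langle g,x^+-x\rangle+\frac{L_\mu}2\|x^+-x\|^2\le-\alpha\langle g,w\rangle+4L_\mu\alpha^2\|w\|^2.$$

Now use $4L_\mu\alpha\le1/4$ and $2\langle g,w\rangle=\|g\|^2+\|w\|^2-\|w-g\|^2$. □

## B NETWORK ESTIMATES

Define the consensus error, the tracking error, and their weighted sum by

$$e_k=\min_{c\in\mathcal M}\|\mathbf x_k-\mathbf 1\otimes c\|=\|\mathbf x_k-\bar{\mathbf x}_k\|,\qquad t_k=\|\mathbf s_k^\perp\|,\qquad\mathcal E_k=\frac{e_k}{\alpha_k}+\frac{4t_k}\gamma.$$

Averaging the tracker update shows by induction that $\hat s_k=n^{-1}\sum_i\operatorname{grad}f_i(x_{i,k})$.

**Lemma B.1** (Tracking and consensus)**.** *All iterates and projected means are uniquely defined, and for $k\ge0$,*

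$$t_{k+1}\le\sigma_2t_k+L\|\mathbf x_{k+1}-\mathbf x_k\|,\qquad t_k\le\frac{2\sqrt nL}{1-\sigma_2},\tag{B.1}$$

$$e_{k+1}\le\rho e_k+\ell_\delta\alpha_k\|\mathbf v_k^\perp\|,\qquad e_{k+1}\le\sqrt{nD_{c,p}}\,B_s\alpha_k.\tag{B.2}$$

*Proof.* Until uniqueness is established, allow any nearest point in (3.5). The increment $\mathbf s_{k+1}-W\mathbf s_k$ has norm at most $L\|\mathbf x_{k+1}-\mathbf x_k\|$, and also at most $2\sqrt nL$. With (3.4) and $t_0\le\sqrt nL$, these two bounds give (B.1). Consequently,

$$\|\mathbf v_k^\perp\|\le\|\mathbf v_k\|\le t_k+\sqrt n\,\|\hat s_k\|+\sqrt nG_h\le\sqrt nB_s.$$

By (4.1), $\ell_\delta\alpha_k\|\mathbf v_k\|\le\gamma\delta$, and in particular $\alpha_k\|\mathbf v_k\|\le\delta$.

Suppose $e_k\le\delta$, which holds for $k=0$. Then $\operatorname{dist}(\hat x_k,\mathcal M)\le\delta$ by (3.4), so $\bar x_k$ is unique. Let $\mathbf y=W\mathbf x_k-\alpha_k\mathbf v_k$. Every $y_i$, and therefore also $\hat y$, lies within $e_k+\alpha_k\|\mathbf v_k\|\le2\delta<R$ of $\bar x_k$. These points thus have unique projections. Comparing $\mathbf x_{k+1}$ with $\mathcal P_{\mathcal M}(\hat y)$ and using (3.1) and (3.4) gives

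$$e_{k+1}\le\|\mathbf x_{k+1}-\mathbf 1\otimes\mathcal P_{\mathcal M}(\hat y)\|\le\ell_\delta\|\mathbf y^\perp\|\le\rho e_k+\ell_\delta\alpha_k\|\mathbf v_k^\perp\|\le\rho\delta+\gamma\delta=\delta.$$

This completes the induction and proves the recursion in (B.2). Unrolling it from $e_0=0$ gives $e_{k+1}\le\ell_\delta\sqrt nB_s\sum_{j=0}^k\rho^j\alpha_{k-j}$. Finally, $\alpha_{k-j}\le(j+1)^p\alpha_k$ because $k+1\le(j+1)(k-j+1)$. □

**Lemma B.2** (One contracting error)**.** *For every $k\ge0$, $\|\mathbf w_k-\mathbf g_k\|\le3\mathcal E_k$. For $k\ge k_0:=\lceil4/\gamma\rceil$,*

$$\mathcal E_{k+1}\le\Big(1-\frac\gamma4\Big)\mathcal E_k+\frac{10L\alpha_k}\gamma\|\mathbf w_k\|.$$

*Proof.* The regularizer cancels in $v_{i,k}-g_{i,k}$, which is the image under $P_{x_{i,k}}$ of

$$(s_{i,k}-\hat s_k)+\big(\hat s_k-\operatorname{grad}\bar f(\bar x_k)\big)+\big(\operatorname{grad}\bar f(\bar x_k)-\operatorname{grad}\bar f(x_{i,k})\big).$$

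The middle term has norm at most $\frac Ln\sum_j\|x_{j,k}-\bar x_k\|\le Le_k/\sqrt n$. Stacking over $i$ gives

$$\|\mathbf v_k-\mathbf g_k\|\le t_k+2Le_k.\tag{B.3}$$

Also $\|(I-W)\mathbf x_k\|=\|(I-W)(\mathbf x_k-\bar{\mathbf x}_k)\|\le2e_k$. By (A.1), $\|\mathbf w_k-\mathbf g_k\|\le t_k+3e_k/\alpha_k\le3\mathcal E_k$.

Next, Lipschitz continuity gives

$$\|\mathbf g_k-\mathbf 1\otimes\operatorname{grad}F_{\mu_k}(\bar x_k)\|\le L_{\mu_k}e_k,\tag{B.4}$$

so $\|\mathbf v_k^\perp\|\le t_k+3L_{\mu_k}e_k$ by (3.4) and (B.3). Insert this into (B.2), using $\ell_\delta<2$ and $6\alpha_kL_{\mu_k}\le\gamma/2$. In (B.1), use $\sigma_2\le1-\gamma$ and the bound $\|\mathbf x_{k+1}-\mathbf x_k\|\le2\alpha_k\|\mathbf w_k\|$ from Lemma A.1. We obtain

$$\frac{e_{k+1}}{\alpha_k}\le\Big(1-\frac\gamma2\Big)\frac{e_k}{\alpha_k}+\frac\gamma2\cdot\frac{4t_k}\gamma,\qquad\frac{4t_{k+1}}\gamma\le(1-\gamma)\frac{4t_k}\gamma+\frac{8L\alpha_k}\gamma\|\mathbf w_k\|.$$

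Adding these inequalities yields

$$\mathcal E_{k+1}\le\frac{\alpha_k}{\alpha_{k+1}}\Big[\Big(1-\frac\gamma2\Big)\mathcal E_k+\frac{8L\alpha_k}\gamma\|\mathbf w_k\|\Big].$$

For $k\ge k_0$ we have $\alpha_k/\alpha_{k+1}\le1+\frac1{k+1}\le1+\frac\gamma4\le\frac54$. The claim follows from $(1+\frac\gamma4)(1-\frac\gamma2)\le1-\frac\gamma4$. □

## C PROOF OF THEOREM 4.1

Lemma B.1 gives uniqueness and (4.3), so it remains to prove (4.2).

Let $k\ge k_0$. By Lemma B.2 and (A.1), $\mathcal E_{k+1}\le(1-\frac\gamma4)\mathcal E_k+\frac\gamma4\cdot\frac15\|\mathbf w_k\|$. Convexity of the square gives

$$\mathcal E_{k+1}^2\le\Big(1-\frac\gamma4\Big)\mathcal E_k^2+\frac\gamma{100}\|\mathbf w_k\|^2.\tag{C.1}$$

By Assumption 3.1, $F_\mu+c_h\mu$ is nondecreasing in $\mu$ and lies between $F$ and $F+2c_h\mu$. In particular, $F$ is bounded on $\mathcal M$. Define

$$V_k=\sum_{i=1}^n\Big(F_{\mu_k}(x_{i,k})+c_h\mu_k-\inf_{\mathcal M}F\Big)+\frac{20}\gamma\alpha_k\mathcal E_k^2\ \ge0.$$

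Apply (A.2) to each step (3.6) and sum over $i$. Then use $\|\mathbf w_k-\mathbf g_k\|\le3\mathcal E_k$, inequality (C.1), and the monotonicity of $\mu_k$ and $\alpha_k$:

$$\begin{aligned}
V_{k+1}-V_k&\le\alpha_k\Big(-\tfrac12\|\mathbf g_k\|^2-\tfrac14\|\mathbf w_k\|^2+\tfrac92\mathcal E_k^2\Big)+\alpha_k\Big(-5\mathcal E_k^2+\tfrac15\|\mathbf w_k\|^2\Big)\\
&\le-\frac{\alpha_k}2\big(\|\mathbf g_k\|^2+\mathcal E_k^2\big).
\end{aligned}$$

Put $q_k=\|\operatorname{grad}F_{\mu_k}(\bar x_k)\|$. By (B.4) and (A.1), $\sqrt n\,q_k\le\|\mathbf g_k\|+\mathcal E_k$. Hence $V_{k+1}\le V_k-\frac n4\alpha_kq_k^2$ for $k\ge k_0$. Telescope from $k_0$, and bound the earlier terms using $\alpha_k\le1/L$ and $q_k\le L_G+G_h$:

$$\sum_{k=0}^\infty\alpha_kq_k^2\le\frac{k_0(L_G+G_h)^2}L+\frac4nV_{k_0}.\tag{C.2}$$

Lemma B.1, together with $e_0=0$ and $\alpha_k\le2\alpha_{k+1}$, gives

$$\mathcal E_k\le2\sqrt{nD_{c,p}}\,B_s+8\sqrt nL/\gamma^2\qquad(k\ge0).$$

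The right-hand side of (C.2) is therefore at most $C'(1+c_h\mu_0)$, with $C'$ independent of $\alpha_0$ and $\mu_0$.

For $K\ge2$, we have $|\mathcal I_K|=\lfloor K/2\rfloor\ge K/3$, and $\alpha_k\ge\alpha_0K^{-p}$ on $\mathcal I_K$. Thus

$$\min_{k\in\mathcal I_K}q_k^2\le\mathbb E\,q_{R_K}^2=\frac1{|\mathcal I_K|}\sum_{k\in\mathcal I_K}q_k^2\le\frac{3C'(1+c_h\mu_0)}{\alpha_0}K^{p-1}.$$

This proves (4.2) and its deterministic version. The remaining rates follow from (4.3), $\alpha_{m_K-1}\le\alpha_0(K/2)^{-p}$, and $\mu_{R_K}\le\mu_0(K/2)^{-p}$. □

**Remark C.1** (Second-order consensus)**.** The norms $\|\mathbf w_k\|\le\|\mathbf g_k\|+3\mathcal E_k$ are bounded. Lemma B.2 therefore gives $\mathcal E_{k+1}\le(1-\frac\gamma4)\mathcal E_k+C''\alpha_k$ for $k\ge k_0$ and some constant $C''$. Unrolling as in Lemma B.1,

$$\mathcal E_{k+1}\le\Big(1-\frac\gamma4\Big)^{k+1-k_0}\mathcal E_{k_0}+C''\alpha_k\sum_{j\ge0}\Big(1-\frac\gamma4\Big)^j(j+1)^p=\mathcal O(k^{-p}).$$

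Since $e_k\le\alpha_k\mathcal E_k$, it follows that $\|\mathbf x_k-\bar{\mathbf x}_k\|^2=\mathcal O(k^{-4p})$.
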